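# Efficiency limits of joint Robbins–Monro procedures for high-dimensional binary data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies how accurately the $\alpha_j$-quantiles of $p$ unknown response curves can be estimated when $p$ binary experiments run in parallel for $n$ rounds and the quantiles are related. The curves are smooth at the target quantiles, their slopes there are known, and the quantiles lie in a known range. Suppose that $\log(2p)\le n^{1-\gamma}\min_j\alpha_j(1-\alpha_j)$ for a fixed $\gamma>0$. We show that the minimax mean square error over any star-shaped parameter set equals that of the Gaussian sequence model, up to a factor $1+o(1)$ and a superpolynomially small term. An implicit multivariate Robbins–Monro procedure attains it. We also obtain the optimal risk for normal priors with arbitrary correlation. General parameter sets behave differently. If $p=\lfloor n^a\rfloor$ with $a$ not an integer, and the levels stay away from 0 and 1, matching every Gaussian estimator up to a factor $1+o(1)$ and an additive $o(1/n)$ costs asymptotically a factor of exactly $\lceil a\rceil$ in the number of rounds. For such levels, coordination of the designs becomes necessary for efficiency when $p$ is much larger than $n$.

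**KEYWORDS** Binary response; Gaussian sequence model; minimax risk; quantile estimation; Robbins–Monro procedure; sequential design

## 1. Introduction

Let a trial at level $x$ give a binary response with success probability $M(x)$, where $M$ is an unknown distribution function. To locate the point $\theta$ with $M(\theta)=\alpha$, Robbins and Monro (1951) proposed the recursion

$$x_{n+1}=x_n-a_n(y_n-\alpha). \tag{1}$$

With the best gains, its asymptotic variance is $\alpha(1-\alpha)/\{n\dot M(\theta)^2\}$ (Chung, 1954; Sacks, 1958). Joseph (2004) improved its behaviour at extreme $\alpha$ by choosing the gain and the centring from a prior distribution. Xiong and Xu (2018) considered $p$ parallel experiments with correlated quantiles, and used

$$\mathbf x_{n+1}=\mathbf x_n-A_n(\mathbf y_n-\mathbf b_n), \tag{2}$$

where $A_n$ and $\mathbf b_n$ minimise the trace of the error covariance under normal approximations. Their simulations show a clear gain over separate searches.

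That work raises three questions. How much can the best joint procedure gain? Can knowledge other than a covariance matrix, such as ordering, smoothness or sparsity, be used in full? Must the designs be coordinated, or is it enough to pool the data at the end?

Existing efficiency theory does not answer these questions. Results for a single root (Lai & Robbins, 1979; Yu, Banerjee, & Ritov, 2025) and for vector parameters (Li, Shao, Zhang, & Zhao, 2026; Polyak & Juditsky, 1992; Wei, 1987) keep the dimension fixed, and then a fixed non-singular prior has no first-order effect. In growing dimension, Li, Yi, and Neykov (2025) obtain minimax rates up to constants for star-shaped constraints in a known exponential family. Castro and Nowak (2008) obtain rates for sequential estimation of a smooth boundary. Equivalence with Gaussian experiments is known for smooth regression functions under fixed designs (Cai & Zhou, 2009; Grama & Nussbaum, 1998).

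The difficulty here is that the curves are unknown. A linear approximation near each quantile leaves a bias of order $1/n$, hence a total squared bias of order $p/n^2$. The risk to be attained can be as small as $1/n$. Errors of normal approximation accumulate in the same way.

In this paper, we compare the binary experiments with the Gaussian sequence model, assuming locally smooth curves, known slopes and a known range. For star-shaped parameter sets and for normal priors, the optimal risks agree asymptotically, including the constant. This holds for extreme levels and nearly exponential dimension, under condition (8) below. For arbitrary parameter sets, polynomial dimension and non-extreme levels, we determine the worst-case cost of binary data. It is a factor $\lceil\log p/\log n\rceil$ in the number of rounds, away from the jumps of this function. For non-extreme levels we also show that the need for coordination begins at $p\approx n$.

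The remainder of the paper has two sections. Section 2 defines the procedure and states the main results. Section 3 compares joint and separate procedures. Proofs are in the appendices.

## 2. Main results

In round $i=1,\dots,n$, a procedure chooses levels $x_{1i},\dots,x_{pi}$ from the earlier data and auxiliary randomisation. It observes conditionally independent responses $y_{ji}\sim\mathrm{Bernoulli}\{M_j(x_{ji})\}$. After round $n$ it reports an estimate $\hat\theta$ of $\theta=(\theta_1,\dots,\theta_p)^\top$, where $M_j(\theta_j)=\alpha_j$.

Put $v_j=\alpha_j(1-\alpha_j)$ and $v=\min_jv_j$. As in the construction of (2), the slopes $\dot M_j(\theta_j)$ are taken as known. We choose the unit of each axis so that $\dot M_j(\theta_j)=\sqrt{v_j}$. A trial at $\theta_j$ then has Fisher information one.

Fix $H\ge3$. Let $\mathcal M(\theta)$ be the set of $p$-tuples of distribution functions satisfying

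$$|M_j(\theta_j+z)-\alpha_j-\sqrt{v_j}\,z|\le Hz^2\qquad\text{for }|z|\le\sqrt{v_j}/(2H). \tag{3}$$

Logistic and probit curves satisfy (3) at every level $\alpha_j$. Define

$$R(\hat\theta,\theta)=\sup_{M\in\mathcal M(\theta)}\mathrm E\|\hat\theta-\theta\|^2,\qquad R_n(\Theta)=\inf\sup_{\theta\in\Theta}R(\hat\theta,\theta),$$

where the infimum is over all $n$-round procedures. Parameter sets are subsets of the cube $\mathcal C=[-n,n]^p$.

The benchmark is the Gaussian sequence model with information $t$,

$$Y=\theta+t^{-1/2}Z,\qquad Z\sim N(0,I_p). \tag{4}$$

Write $r_t(\delta,\theta)=\mathrm E\|\delta(Y)-\theta\|^2$ and $r_t(\Theta)=\inf_\delta\sup_{\theta\in\Theta}r_t(\delta,\theta)$.

First, we describe the procedure. It takes numbers $d>0$ and $w>1$, integers $m_0,\dots,m_K$, and estimators $\delta_1,\dots,\delta_K$ for model (4). Put $t_k=m_k/w^2$ and $J=\lceil\log_2(4n^2)\rceil$. Call $\delta$ monotone if $\langle\delta(y)-\delta(y'),y-y'\rangle\ge0$ for all $y,y'$. If $\delta_k$ is not continuous and monotone, replace it by such an estimator whose risk $r_{t_k}$ is no larger anywhere on $\mathcal C$. Lemma A.2 shows that this is always possible.

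*Step 1: localisation.* In each experiment, bisect $[-n,n]$ a total of $J$ times. Each time, make $m_0$ trials at the midpoint, and keep the left half if their mean exceeds $\alpha_j$ and the right half otherwise. Extend the final interval by $d/4$ on both sides and intersect it with $[-n,n]$. Let $\mathcal B$ be the product of these intervals and $x^{(1)}$ its centre.

Then carry out Steps 2 and 3 for $k=1,\dots,K$.

*Step 2: working responses.* Run $m_k$ rounds at $x^{(k)}$. For each response $y$ of experiment $j$, generate a standard Brownian path from 0 until it leaves

$$I_j=\big(-\alpha_j/\sqrt{v_j},\ (1-\alpha_j)/\sqrt{v_j}\big),$$

conditioned to leave at $(y-\alpha_j)/\sqrt{v_j}$. Join these $m_k$ paths end to end, and continue with an independent standard Brownian motion. Call the resulting path $X_j$, and set

$$Y^{(k)}_j=x^{(k)}_j-X_j(m_k)/m_k. \tag{5}$$

*Step 3: implicit update.* Solve

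$$\xi=\delta_k\{\xi+w(Y^{(k)}-\xi)\}, \tag{6}$$

and let $x^{(k+1)}$ be the projection of $\xi$ onto $\mathcal B$. The final estimate is $\hat\theta=x^{(K+1)}$.

The quantity (5) is close to the ordinary Robbins–Monro step $x_j^{(k)}-(\bar y_j-\alpha_j)/\sqrt{v_j}$. The randomisation, a form of the embedding of Skorokhod (1965), makes its noise exactly Gaussian, apart from an error proportional to $x_j^{(k)}-\theta_j$. Equation (6) makes an arbitrary estimator stable under that error. It is a resolvent equation in the sense of Minty (1962). Implicit updates were used in stochastic approximation by Toulis, Horel, and Airoldi (2021), and plug-in denoisers were used in iterative reconstruction by Venkatakrishnan, Bouman, and Wohlberg (2013).

**Theorem 2.1.** *Suppose that $n^{-1}\le d\le\sqrt v/(2H)$, $m_0\ge1$, $m_k\ge d^{-2}$ for $k\ge1$, and $Jm_0+\sum_{k=1}^Km_k\le n$. Put $\varepsilon=18H^2w^2d^2/\{(w-1)^2v\}$. Then, for arbitrary $\delta_1,\dots,\delta_K$ and every $\theta\in\mathcal C$,*

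$$R(\hat\theta,\theta)\le\sum_{k=1}^K\varepsilon^{K-k}r_{t_k}(\delta_k,\theta)+\varepsilon^Kpd^2+4n^2p^2J\,e^{-m_0d^2/256}. \tag{7}$$

Next we give a converse. Let $p$ and the levels depend on $n$, subject to

$$nv\ge n^\gamma\log(2p) \tag{8}$$

for a fixed $\gamma\in(0,1)$. Put $\eta=n^{-\gamma/10}$ and $\rho_n=\exp(-n^{\gamma/11})$. In the next two theorems, the constants and the meaning of "large $n$" depend only on $H$ and $\gamma$.

**Theorem 2.2.** *Assume (8) and let $n$ be large. For every $n$-round procedure there is an estimator $\delta$ such that*

$$r_{(1+13\eta)n}(\delta,\theta)\le R(\hat\theta,\theta)+\rho_n\qquad\text{for all }\theta\in\mathbb R^p.$$

A set $\Theta$ is star-shaped if it has a point whose segment to every other point of $\Theta$ lies in $\Theta$. Examples are convex sets, $\ell_q$ balls, sparse vectors and low-rank arrays. On such sets the two bounds meet.

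**Theorem 2.3.** *Assume (8).*

(i) *For every star-shaped $\Theta\subset\mathcal C$,*
$$R_n(\Theta)=\{1+O(\eta)\}\,r_n(\Theta)+O(\rho_n).$$

(ii) *For every 1-Lipschitz estimator $\delta$, there is a procedure with*
$$R(\hat\theta,\theta)\le\{1+O(\eta)\}\,r_n(\delta,\theta)+O(\rho_n)\qquad\text{for all }\theta\in\mathcal C.$$

(iii) *Let $\pi=N(0,\Sigma)$, where $\Sigma$ may be singular and has diagonal entries at most $n$. Let $W$ be diagonal with diagonal entries in $[1/H,H]$. Define $R_W$ as $R$, with loss $(\hat\theta-\theta)^\top W(\hat\theta-\theta)$. Then, with the integral read as an upper integral,*
$$\inf\int R_W(\hat\theta,\theta)\,\pi(d\theta)=\{1+O(\eta)\}\operatorname{tr}\{W\Sigma(I+n\Sigma)^{-1}\}+O(\rho_n). \tag{9}$$

*The upper bounds are attained by Steps 1–3. All three statements remain true for the larger class of curves in which the slope $\sqrt{v_j}$ in the linear term of (3) is multiplied by an unknown $\beta_j\in[1,H]$.*

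Part (iii) gives the optimal value of the trace criterion of Xiong and Xu (2018) for a normal prior and least favourable curves. The matrix $W$ restores the original units. Part (i) carries exact Gaussian constants, such as that of Pinsker (1980) for ellipsoids, over to binary search. Part (ii) covers least squares with a convex constraint or penalty. It holds at each $\theta$, so the adaptation properties of these estimators are preserved.

Without star shape, the two models need not have the same risk. The next theorem measures the gap in polynomial dimension.

**Theorem 2.4.** *Fix $a,\lambda,v_0>0$ and an integer $K\ge0$. Let $p=\lfloor n^a\rfloor$ and $v\ge v_0$. There are constants $c,C>0$ such that the following hold for large $n$.*

(i) *If $\lambda>K\ge1$, then for every estimator $\delta$ there is a procedure with*
$$R(\hat\theta,\theta)\le\Big(1+\frac{\log^Cn}{n}\Big)r_{n/\lambda}(\delta,\theta)+\frac{p\log^Cn}{n^{K+1}}\qquad\text{for all }\theta\in\mathcal C.$$

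(ii) *If $\lambda<K+1$ and $a>K$, then there is a finite $\Theta\subset\mathcal C$ with*
$$r_{n/\lambda}(\Theta)\le\exp(-n^c),\qquad R_n(\Theta)\ge\frac{p}{n^{K+1}\log^Cn}.$$

*Consequently, if $a$ is not an integer, the infimum of those $\lambda$ for which*
$$R_n(\Theta)\le\{1+o(1)\}\,r_{n/\lambda}(\Theta)+o(1/n) \tag{10}$$
*holds uniformly over $\Theta\subset\mathcal C$ is exactly $\lceil a\rceil$.*

The tolerance in (10) is smaller than the risk of estimating one coordinate. Thus the worst-case relative efficiency of binary search is 1 for $a<1$, is $1/2$ for $1<a<2$, is $1/3$ for $2<a<3$, and so on.

In the proof of (ii), groups of experiments form a chain. The fine structure of a group is visible only to trials placed in narrow windows, whose positions are encoded in the preceding group. A Gaussian observer decodes the groups in turn from one data set. The binary experimenter must spend new rounds on each group. Chains that reveal one link at a time are familiar from lower bounds for parallel optimisation (Nemirovski, 1994). To get the sharp constant, we code each link just below Gaussian capacity and use soft covering with doubly exponential probability (Goldfeld, Cuff, & Permuter, 2016; Wyner, 1975).

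Three points about the scope should be noted.

- Condition (8) is sharp apart from the factor $n^\gamma$. Appendix 3 shows that Theorem 2.3(i) can fail when $\log p$ is of order $nv$.
- Theorem 2.4 uses known slopes and the fact that each round has one trial from every experiment.
- The results concern statistical accuracy. For a general $\Theta$, the estimators $\delta_k$ may be hard to compute. For a normal prior, (6) is linear.

## 3. Comparison with separate procedures

### 3.1. Comparison with separate estimation

Let $\Sigma$ have unit diagonal and eigenvalues $\sigma_1,\dots,\sigma_p$, and take $W=I$. Assume (8), and apply (9) jointly and then to each coordinate alone. The ratio of the best joint risk to the best separate risk is

$$\{1+o(1)\}\,\frac1p\sum_{j=1}^p\frac{n\sigma_j}{1+n\sigma_j}.$$

For a fixed non-singular $\Sigma$ this tends to one, in agreement with the declining gains reported by Xiong and Xu (2018). A first-order gain occurs when a positive fraction of the eigenvalues are $O(1/n)$. For a common correlation $\varrho\ge0$ and $p\to\infty$, the ratio is $n(1-\varrho)/\{1+n(1-\varrho)\}+o(1)$.

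### 3.2. Comparison with separate designs

Call a design *separate* if $x_{ji}$ depends only on the earlier responses of experiment $j$ and on a random seed, which the experiments may share. The final estimate may use all the data in any way.

With $K=1$, our procedure has a separate design. By Theorem 2.4(i), when $a<1$ it satisfies (10) for every $\lambda>1$. Pooling at the end is therefore enough in that range. It is not enough when $p/n\to\infty$.

**Theorem 3.1.** *Let $v\ge v_0>0$, $p\ge n$ and $\Theta=\{u(1,\dots,1)^\top:|u|\le1\}$. There is $c>0$ such that, for large $n$, every procedure with a separate design satisfies*

$$\sup_{\theta\in\Theta}R(\hat\theta,\theta)\ge\frac cn\Big(\frac pn\Big)^{1/5}.$$

*Under (8), a coordinated design has maximal risk at most $\{1+o(1)\}/n$ on $\Theta$.*

The scale $p\approx n$ is known from the analysis of averages of separately computed estimators (Zhang, Duchi, & Wainwright, 2013). Theorem 3.1 applies to every separate sequential design and every way of combining the data.

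## Appendices

### Appendix 1. Proof of Theorem 2.1

Let $\tau$ be the exit time from $I_j$ of a Brownian motion with constant drift, started at 0. The interval has length $v_j^{-1/2}$. From any starting point, the mean exit time is at most that from the interval of radius $v_j^{-1/2}$ about that point, and this is at most $1/v_j$ for every drift. Kac's moment formula therefore gives

$$\mathrm E\tau^k\le k!\,v_j^{1-k}\,\mathrm E\tau. \tag{A1}$$

With zero drift, $\mathrm E\tau=1$, and the exit is at the upper end with probability $\alpha_j$.

**Lemma A.1.** *Form the working response $Y$ in (5) from $m$ trials at $\theta_j+z$, where $|z|\le\sqrt{v_j}/(2H)$. Then $Y=\theta_j+m^{-1/2}Z+e$, where $Z\sim N(0,1)$ and*

$$\mathrm Ee^2\le9H^2z^2(z^2+m^{-1})/v_j.$$

*Proof.* We drop the index $j$. Put $\Delta=\{M(\theta+z)-\alpha\}/\sqrt v$. By (3),

$$|\Delta-z|\le Hz^2/\sqrt v,\qquad|\Delta|\le3|z|/2\le\sqrt v/4.$$

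The $m$ pieces of $X$ are independent. Relative to a standard Brownian path $b$ stopped at $\tau$, each has density $M(\theta+z)/\alpha$ on upper exits and $\{1-M(\theta+z)\}/(1-\alpha)$ on lower exits. In both cases this equals $1+\Delta b_\tau$. The density process is thus $1+\Delta b_{s\wedge\tau}$, which lies in $[3/4,5/4]$. By Girsanov's theorem, the piece has drift $\Delta/(1+\Delta b_s)$. This drift differs from $z$ by at most

$$\frac{4\Delta^2}{3\sqrt v}+\frac{Hz^2}{\sqrt v}\le\frac{2Hz^2}{\sqrt v}.$$

Let $S$ be the total duration of the pieces and $D_s$ the drift of $X$, so that $D_s=0$ for $s>S$. The process $B(t)=X(t)-\int_0^tD_s\,ds$ is a continuous local martingale with quadratic variation $t$, hence a standard Brownian motion. The representation of $Y$ holds with $Z=-B(m)/\sqrt m$ and

$$e=\frac1m\int_0^m(z-D_s)\,ds,\qquad|e|\le\frac{2Hz^2}{\sqrt v}+|z|\Big(1-\frac Sm\Big)_+.$$

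By the density formula and (A1), the duration of one piece has mean within $3|z|/(2\sqrt v)$ of 1 and second moment at most $5/(2v)$. Hence

$$\mathrm E(1-S/m)^2\le\frac{9z^2}{4v}+\frac5{2mv}.$$

It follows that $\mathrm Ee^2\le\{(8H^2+9/2)z^4+5z^2/m\}/v$, which proves the lemma. ∎

**Lemma A.2.** (i) *For every $\delta$ and $t>0$ there is a continuous monotone $\delta^*$ with $r_t(\delta^*,\theta)\le r_t(\delta,\theta)$ on $\mathcal C$.*

(ii) *Let $\delta$ be continuous and monotone, and let $w>1$. The equation $\xi=\delta\{\xi+w(Y-\xi)\}$ has a unique solution, which is continuous in $Y$. If $Y=\theta+u/w+e$, then*

$$\|\xi-\theta\|^2\le\|\delta(\theta+u)-\theta\|^2+\frac{w^2}{(w-1)^2}\|e\|^2.$$

*Proof.* Part (i) is a case of the complete class theorem (Wald, 1950), and we recall the argument. After projection we may assume that $\delta$ takes values in $\mathcal C$, so that its risk is continuous. The $\mathcal C$-valued estimators form a convex weakly compact subset of $L^2$ of the standard Gaussian measure. The priors on $\mathcal C$ also form a convex weakly compact set. The function

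$$(\delta',\pi)\mapsto\int\{r_t(\delta',\theta)-r_t(\delta,\theta)\}\,\pi(d\theta)$$

is convex and lower semicontinuous in $\delta'$, and affine and continuous in $\pi$. By the minimax theorem (Sion, 1958), it has a saddle point $(\delta^*,\pi^*)$. Its value is at most zero, so $\delta^*$ has no larger risk than $\delta$ on $\mathcal C$. Also, $\delta^*$ is almost everywhere the posterior mean under $\pi^*$. That map is smooth with positive semidefinite Jacobian $t\operatorname{cov}(\theta\mid Y)$, so it is monotone.

For (ii), put $y=\xi+w(Y-\xi)$. The equation becomes $y+(w-1)\delta(y)=wY$, with $\xi=\delta(y)$. The identity plus a continuous monotone map is a bijection of $\mathbb R^p$ with a 1-Lipschitz inverse (Minty, 1962). This gives existence, uniqueness and continuity.

Let $a=\delta(\theta+u)-\theta$, $b=we/(w-1)$ and $c=\xi-\theta$. Then

$$\delta(y)-\delta(\theta+u)=c-a,\qquad y-(\theta+u)=(w-1)(b-c).$$

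Monotonicity gives

$$0\ge2\langle c-a,c-b\rangle=\|c\|^2+\|c-a-b\|^2-\|a\|^2-\|b\|^2,$$

and the bound follows. ∎

We now prove the theorem. Consider a bisection step at a point $x$ with $|x-\theta_j|\ge d/4$. By (3) and monotonicity, $M_j(x)-\alpha_j$ has the sign of $x-\theta_j$ and magnitude at least $h=\sqrt{v_j}\,d/8$. Since $h\le v_j$, the Bernoulli divergence of $\alpha_j$ from $\alpha_j\pm h$ is at least $h^2/(4v_j)=d^2/256$. By Chernoff's bound, the step moves in the wrong direction with probability at most $e^{-m_0d^2/256}$.

If no such error occurs, induction shows that $\theta_j$ stays within $d/4$ of the current interval. Thus the event $\mathcal E=\{\theta\in\mathcal B\}$ has

$$\mathrm P(\mathcal E^c)\le pJe^{-m_0d^2/256}.$$

Every side of $\mathcal B$ has length at most $1/(2n)+d/2\le d$.

Condition on the history before stage $k$, on the event $\mathcal E$. The experiments in that stage are independent, and $|x_j^{(k)}-\theta_j|\le d$. Lemma A.1 gives $Y^{(k)}=\theta+m_k^{-1/2}Z+e$, where conditionally

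$$Z\sim N(0,I_p),\qquad\mathrm E\|e\|^2\le18H^2d^2v^{-1}\|x^{(k)}-\theta\|^2. \tag{A2}$$

Apply Lemma A.2(ii) with $u=t_k^{-1/2}Z$. Projection onto $\mathcal B$ does not increase the error on $\mathcal E$. Hence $q_k=\mathrm E(\|x^{(k)}-\theta\|^2;\mathcal E)$ satisfies

$$q_1\le pd^2,\qquad q_{k+1}\le r_{t_k}(\delta_k,\theta)+\varepsilon q_k. \tag{A3}$$

On $\mathcal E^c$ the loss is at most $4n^2p$. This proves (7). ∎

### Appendix 2. Proof of Theorem 2.2

Put $\Lambda=\eta^{-1}\log(2p)$, so that (8) reads $nv\ge\eta^{-9}\Lambda$. Any quantity of the form $(np)^{O(1)}e^{-c\Lambda}$ is $o(\rho_n)$. We simulate the binary experiments from Gaussian data.

*An exit curve.* Let $G_j(z)$ be the probability that Brownian motion with drift $z$ leaves $I_j$ at the upper end. With $s=2z/\sqrt{v_j}$,

$$G_j(z)=\frac{1-e^{-\alpha_js}}{1-e^{-s}}=\mathrm P_s(U\le\alpha_j),$$

where $U$ has density proportional to $e^{-su}$ on $[0,1]$. Thus $G_j$ is a distribution function with $G_j(0)=\alpha_j$ and $\dot G_j(0)=\sqrt{v_j}$.

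Its first two derivatives in $s$ are the covariances of $1\{U\le\alpha_j\}$ with $-U$ and with $(U-\mathrm E_sU)^2$. Each is at most $G_j(1-G_j)$ in absolute value. The first of these bounds implies $G_j(1-G_j)\le v_je^{|s|}$. Therefore $\dot G_j\le2\sqrt{v_j}\,e^{|s|}$ and $|\ddot G_j|\le4e^{|s|}$, and

$$|G_j(z)-\alpha_j-\sqrt{v_j}\,z|\le2.8z^2\qquad\text{for }|z|\le\sqrt{v_j}/6. \tag{A4}$$

For $|z|\le3\eta\sqrt{v_j}$, Wald's identity and (A4) give

$$\mathrm E\tau=\frac{G_j(z)-\alpha_j}{\sqrt{v_j}\,z}\le1+9\eta,$$

with the value 1 at $z=0$. By (A1), for large $n$,

$$\mathrm Ee^{\eta v_j\tau}\le1+\frac{\eta v_j\mathrm E\tau}{1-\eta}\le\exp\{\eta v_j(1+11\eta)\}. \tag{A5}$$

*The simulated curves.* Let $V(t)=\theta t+B(t)$, where $B$ is a standard Brownian motion in $\mathbb R^p$. Put $\tilde\theta=V(\eta n)/(\eta n)$. The event

$$\mathcal E=\{|\tilde\theta_j-\theta_j|\le\eta^3\sqrt{v_j}\text{ for all }j\}$$

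fails with probability at most $2p\exp(-\eta^7nv/2)$. Let $\chi(x)=\min\{1,(2-|x|)_+\}$, and define

$$\chi_j(x)=\chi\Big(\frac{x-\tilde\theta_j}{\eta\sqrt{v_j}}\Big),\qquad\varphi_j(x)=\tilde\theta_j+\chi_j(x)(\theta_j-\tilde\theta_j),\qquad M_j(x)=G_j\{x-\varphi_j(x)\}.$$

On $\mathcal E$, $\varphi_j$ is $\eta^2$-Lipschitz, so $M_j$ is a distribution function. The difference $\varphi_j(\theta_j+z)-\theta_j$ vanishes for $|z|\le\eta\sqrt{v_j}/2$ and never exceeds $\eta^3\sqrt{v_j}$ in absolute value. It is therefore at most $4\eta z^2/\sqrt{v_j}$ in absolute value. With (A4) and the bound on $\dot G_j$, the left side of (3) is at most $\{2.8+O(\eta)\}z^2$. Hence $M\in\mathcal M(\theta)$ on $\mathcal E$.

*The simulation.* To generate a response of experiment $j$ at $x$, put $h=\chi_j(x)$. If $h=0$, the success probability $G_j(x-\tilde\theta_j)$ is known, and no data are used. Otherwise, let $V_j'$ be the increment process of the unused part of $V_j$, and let $B'$ be a new independent Brownian motion. The observable process

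$$\{x-(1-h)\tilde\theta_j\}t-hV_j'(t)+\sqrt{1-h^2}\,B'(t)$$

is a Brownian motion with drift $x-\varphi_j(x)$. Run it until it leaves $I_j$, and report whether it leaves at the upper end. By the strong Markov property, given $\tilde\theta$, this reproduces exactly the law of the procedure under $M$.

On $\mathcal E$, a trial that uses data has drift at most $3\eta\sqrt{v_j}$ in absolute value. Apply (A5) successively to the $n$ trials of experiment $j$. They use more than $(1+12\eta)n$ units of time with probability at most $e^{-\eta^2nv}$.

Put $T=(1+13\eta)n$. If the simulation needs any coordinate of $V$ beyond time $T$, output $\tilde\theta$. Otherwise output the simulated estimate, projected onto $\tilde\theta+[-1,1]^p$. On $\mathcal E$ this projection does not increase the loss. The loss is always at most $2\|\tilde\theta-\theta\|^2+2p$. By the Cauchy–Schwarz inequality, the exceptional events contribute at most $\rho_n$ to the risk.

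Finally, $V(T)/T$ is sufficient and follows (4) with $t=T$. Taking the conditional expectation of the output given this statistic yields $\delta$. The same proof applies to the loss defining $R_W$. ∎

### Appendix 3. Proof of Theorem 2.3

With $\Lambda$ as in Appendix 2, take

$$w=1+\eta,\quad d=\eta^2\sqrt v,\quad K=\lceil\Lambda\rceil,\quad m_0=\lfloor\eta n/J\rfloor,\quad m_k=\lceil(1-5\eta)n\eta^{K-k}+d^{-2}\rceil.$$

For large $n$, the number of rounds is at most

$$\eta n+(1-4\eta)n+4\eta^5n\le(1-2\eta)n.$$

The conditions of Theorem 2.1 hold, $\varepsilon\asymp\eta^2$, and $m_0d^2\ge\Lambda$. The last two terms in (7) are therefore $O(\rho_n)$. Since $(1-7\eta)n\eta^{K-k}\le t_k\le n$,

$$\sum_{k=1}^K\varepsilon^{K-k}\,\frac n{t_k}\le1+O(\eta). \tag{A6}$$

(i) Let $\Theta$ be star-shaped about $\theta_0$, and let $t\le t'$. The set $\theta_0+\sqrt{t/t'}\,(\Theta-\theta_0)$ lies in $\Theta$. By scaling, its minimax risk at information $t'$ is $(t/t')r_t(\Theta)$. Thus $t\,r_t(\Theta)$ is non-decreasing in $t$.

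Choose $\delta_k$ within $\rho_n$ of minimax at information $t_k$. Then (7) and (A6) give the upper bound. Theorem 2.2 gives $R_n(\Theta)\ge r_n(\Theta)/(1+13\eta)-\rho_n$.

(ii) Put $h=\sqrt{t_k/n}$. Define $\delta_k(y)$ as the fixed point $x$ of the contraction $x\mapsto\delta\{(1-h)x+hy\}$. If $y=\theta+t_k^{-1/2}Z$, then

$$\|x-\theta\|\le\|\delta(\theta+n^{-1/2}Z)-\theta\|+(1-h)\|x-\theta\|.$$

Hence $r_{t_k}(\delta_k,\theta)\le(n/t_k)\,r_n(\delta,\theta)$. Now use (7) and (A6).

(iii) Put $S_t=\Sigma(I+t\Sigma)^{-1}$. In model (4), the posterior mean is $tS_tY$ and the Bayes risk is $\operatorname{tr}(WS_t)$. The matrix $tS_t$ is non-decreasing in $t$ and has norm at most one. The lower bound follows from the weighted form of Theorem 2.2.

For the upper bound take $\delta_k(y)=t_kS_{t_k}y$, which is monotone. We have $\pi(\mathcal C^c)\le2pe^{-n/2}$, and $\hat\theta$ always lies in $\mathcal C$. By the Cauchy–Schwarz inequality and (8), parameters outside $\mathcal C$ contribute $O(\rho_n)$.

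For $\theta\in\mathcal C$, the solution of (6) at the last stage is $tS_tY^{(K)}$, where $t=m_K/w=\{1-O(\eta)\}n$. Write $\|\cdot\|_W$ for the weighted norm. On $\{\theta\in\mathcal B\}$, coordinatewise projection gives

$$\|\hat\theta-\theta\|_W^2\le(1+\eta)\|tS_t(\theta+m_K^{-1/2}Z)-\theta\|_W^2+2H\eta^{-1}\|e\|^2.$$

Since $m_K\ge t$, the first term has prior expectation at most

$$(1+\eta)\operatorname{tr}(WS_t)\le\{1+O(\eta)\}\operatorname{tr}(WS_n).$$

By (A2), the second term has expectation $O(\eta^3)q_K=O(\eta)\,\varepsilon q_K$ on that event. By (A3) and (A6), $\varepsilon q_K$ is bounded, uniformly in $M$, by a function of $\theta$ with prior mean $O(\operatorname{tr}S_n)+O(\rho_n)$. Also $\operatorname{tr}S_n\le H\operatorname{tr}(WS_n)$. The event $\theta\notin\mathcal B$ contributes $O(\rho_n)$, and (9) follows.

*Unknown slopes.* The lower bounds persist because the class is larger, and the analysis of Step 1 is unchanged. After Step 1, make $\lfloor\eta n/2\rfloor$ trials at each of $x_j^{(1)}\pm d$. These rounds fit within the budget. Let $\hat\beta_j$ be the difference of the two response means divided by $2d\sqrt{v_j}$, truncated to $[1,H]$.

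Before truncation its bias is at most $4H\eta^2$. By Bernstein's inequality, it deviates from its mean by more than $\eta^2$ with probability at most $4e^{-c\eta^9nv}\le4e^{-c\Lambda}$. We may thus assume that $|\hat\beta_j-\beta_j|=O(\eta^2)$ for all $j$.

Replace (5) by

$$Y_j^{(k)}=x_j^{(k)}-\frac{X_j(m_k)}{\hat\beta_jm_k}+\Big(\frac{1-\hat\beta_j^{-2}}{m_k}\Big)^{1/2}Z_j',$$

where $Z_j'$ is a new standard normal variable. Put $z=x_j^{(k)}-\theta_j$. The proof of Lemma A.1, with $\beta_jz$ in place of $z$, gives

$$X_j(m_k)/m_k=\beta_jz-m_k^{-1/2}Z_j-e_j',\qquad\mathrm E(e_j')^2=O(\eta^4z^2).$$

So $Y_j^{(k)}$ has Gaussian noise of variance $1/m_k$ and error $(1-\beta_j/\hat\beta_j)z+e_j'/\hat\beta_j$. Thus (A2) holds with a larger constant, which does not affect the arguments above. ∎

*Sharpness of (8).* Let all levels equal $\alpha$, let $nv\to\infty$, and let $nv\le\log p\le2nv$. Take $\Theta$ to be the vectors in $\mathcal C$ with at most one non-zero entry. Least squares gives $r_n(\Theta)=O(n^{-1}\log p)=O(1)$.

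On $[-2n,2n)$, let $M_j(x)$ be $\alpha+\sqrt v(x-\theta_j)$ truncated to $\alpha\pm v/(2H)$. Let it be 0 to the left of this interval and 1 to the right. For the $j$th unit vector $\mathbf e_j$, the divergence between the data laws at $\theta=n\mathbf e_j$ and at $\theta=0$ is at most $2nv/15$. Fano's inequality gives $R_n(\Theta)\ge cn^2$.

### Appendix 4. Proof of Theorem 2.4

For (i), apply Theorem 2.1 with every $\delta_k=\delta$ and

$$m_k=\Big\lfloor\frac n2\Big(\frac1K+\frac1\lambda\Big)\Big\rfloor,\quad w^2=\frac{\lambda m_1}n,\quad m_0=\Big\lfloor\frac{n-Km_1}J\Big\rfloor,\quad d=\frac{\log^2n}{\sqrt n}.$$

Then $t_k=n/\lambda$, $w$ tends to a limit above 1, $\varepsilon=O(n^{-1}\log^4n)$, and $m_0d^2\asymp\log^3n$. This proves (i).

The last assertion of the theorem follows from (i) with $K=\lceil a\rceil$ and (ii) with $K=\lceil a\rceil-1$. We prove (ii) in five steps.

**Step 1: a family of curves.** Let $\ell=\lceil\log n\rceil$, and let $\chi$ be as in Appendix 2. For $0<\omega\le n^{-1/2}$, $|u|\le10n^{-1/2}$ and $|b|\le\omega^2/4$, put

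$$\varphi_{u,b}(x)=u\,\chi(\ell x)+b\,\chi\{(x-u)/\omega\}.$$

In experiment $j$, let $M_{u,b}(x)$ be $\alpha_j+\sqrt{v_j}\{x-\varphi_{u,b}(x)\}$ truncated to $[0,1]$. For large $n$, $\varphi_{u,b}$ has Lipschitz constant below one, and

$$|\varphi_{u,b}(u+b+z)-(u+b)|\le|u|\,1\{|z|>1/(2\ell)\}+|b|\,1\{|z|>\omega/2\}\le2z^2.$$

Hence $M_{u,b}$ is a distribution function satisfying (3) with quantile $u+b$.

Two curves of the family differ only for $|x|\le2/\ell$, where both equal $\alpha_j+o(1)$. Suppose that their functions $\varphi$ differ by $h$ at $x$. Then the log-likelihood ratio of one trial at $x$ is $O(|h|)$, and

$$\text{the Kullback–Leibler divergence of that trial is }\{1+o(1)\}h^2/2. \tag{A7}$$

Both statements are uniform. The curves $M_{u,b}$ and $M_{u,0}$ agree outside the *window* $[u-2\omega,u+2\omega]$.

**Step 2: the prior.** Put $L=K+1$ and $g=n/\lambda$. Fix $\zeta>0$ with $\lambda<(1-10\zeta)L$. Set

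$$\omega=n^{-1/2}\ell^{-2},\qquad\mathcal U=\{5\omega,10\omega,\dots,5\ell\omega\},\qquad b_1=\omega,\qquad b_k=\omega^2/\ell\quad(2\le k\le L).$$

The windows of different points of $\mathcal U$ are disjoint. Take disjoint groups of experiments with sizes

$$p_1=\lfloor p/2\rfloor,\qquad p_{k+1}=\lfloor\kappa_k/\ell\rfloor,\qquad\text{where }\kappa_k=gb_k^2p_k\quad(1\le k\le L).$$

Their total size is at most $p$, and $p_{L+1}\asymp pn^{-K}\ell^{-5-11K}$. Since $a>K$, all $p_k$ and $\kappa_k$ exceed a fixed positive power of $n$.

For each $k\le L$ we will fix a codebook

$$c_k(\mathbf u,i)\in\{-1,1\}^{p_k},\qquad\mathbf u\in\mathcal U^{p_{k+1}},\qquad1\le i\le N_k=\lceil e^{(1-5\zeta)\kappa_k/2}\rceil.$$

Draw window centres $\mathbf u^{(k)}\in\mathcal U^{p_k}$ for $2\le k\le L+1$, and indices $i_k\le N_k$ for $k\le L$, independently and uniformly. The signs of group $k$ are $\mathbf s^{(k)}=c_k(\mathbf u^{(k+1)},i_k)$. Write $u_j$ and $s_j$ for the entries belonging to experiment $j$, and assign curves as follows.

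| Experiment $j$ | Curve | Quantile |
|---|---|---|
| group 1 | $M_{b_1s_j,\,0}$ | $b_1s_j$ |
| group $k$, $2\le k\le L$ | $M_{u_j,\,b_ks_j}$ | $u_j+b_ks_j$ |
| group $L+1$ | $M_{u_j,\,0}$ | $u_j$ |
| all others | $M_{0,0}$ | $0$ |

**Step 3: choice of the codebooks.** Draw all codewords independently and uniformly. We need two properties.

The first is Gaussian decodability. In model (4) with information $g$, decode groups $1,\dots,L$ in order. If the earlier groups were decoded correctly, subtract the known centres from group $k$. What remains is $Y=b_k\mathbf s^{(k)}+g^{-1/2}Z$. Select the pair $(\mathbf u,i)$ satisfying

$$\langle Y,c_k(\mathbf u,i)\rangle\ge(1-\zeta)b_kp_k,$$

and declare failure if there is not exactly one.

The true pair fails this test with probability at most $e^{-\zeta^2\kappa_k/2}$. Since $gb_k^2\to0$, we have $\|Y\|^2\le(1+\zeta)p_k/g$ except with probability $e^{-cp_k}$. On that event, Hoeffding's inequality shows that any given other codeword passes with probability at most $e^{-(1-3\zeta)\kappa_k/2}$. The number of codewords is $\ell^{p_{k+1}}N_k\le e^{(1-4\zeta)\kappa_k/2}$. By Markov's inequality, with probability at least $1/2$ the codebooks have prior decoding error at most $\exp(-n^{c_1})$, for some $c_1>0$.

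The second property is covering. Put $\Gamma_k=e^{(1-6\zeta)\kappa_k/2}$. We require, for all $k$ and $\mathbf u$,

$$\frac1{N_k}\sum_{i}\min\{F(c_k(\mathbf u,i)),\Gamma_k\}\ge\Big(1-\frac3\ell\Big)\mathrm E_{\mathbf s}\min\{F(\mathbf s),\Gamma_k\}-\frac1\ell. \tag{A8}$$

Here $\mathbf s$ is uniform on $\{-1,1\}^{p_k}$, and $F$ ranges over all functions $F(\mathbf s)=\exp(f_0+\sum_jf_js_j)$ with coefficients in $[-np,np]$.

Fix $F$ and $\mathbf u$, and consider (A8) with $1/\ell$ in place of $3/\ell$. It is trivial if the expectation is at most $1/\ell$. Otherwise, by the multiplicative Chernoff bound, it fails with probability at most

$$\exp\{-N_k/(2\ell^3\Gamma_k)\}\le\exp\{-e^{\zeta\kappa_k/2}/(2\ell^3)\}.$$

Take a union bound over $k$, over $\mathbf u$, and over coefficients on a grid of mesh $1/\{\ell(p_k+1)\}$. There are only $\exp(n^{O(1)})$ cases, so the total failure probability tends to zero. Rounding to the grid changes $F$ by a factor in $[e^{-1/\ell},e^{1/\ell}]$, which gives (A8) for every $F$.

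Fix codebooks having both properties. They do not depend on the procedure.

**Step 4: one group at a time.** Put $T_k=k\lfloor(1-10\zeta)g\rfloor$. Then $T_L\ge n$ for large $n$, and we let the procedure continue until round $T_L$. Its transcript includes its randomisation.

Call a trial in group $k\ge2$ a *visit* if it falls in the window of its experiment. Count every trial in group 1 as a visit. Let $V_k(t)$ be the number of visits in group $k$ in the first $t$ rounds.

We prove the following two statements for $k=1,\dots,L$:

$$\mathrm P\{V_k(T_k)>(1-9\zeta)gp_k\}=o(1), \tag{A9}$$

$$\mathrm P(|\xi-u_j|\le2\omega)=o(1). \tag{A10}$$

In (A10), $j$ is in group $k+1$ and $\xi$ is any statistic of the first $T_k$ rounds. All bounds are uniform in the procedure, $j$ and $\xi$. For $k=1$, (A9) is immediate from $V_1(T_1)=T_1p_1$.

*(A9) implies (A10).* Let $\mathrm Q$ be the joint law obtained by replacing $\mathbf s^{(k)}$ with independent uniform signs. Condition on all centres and on all indices except $i_k$. This fixes every curve outside group $k$. Stop the transcript at round $T_k$, or earlier as soon as $V_k$ exceeds $(1-9\zeta)gp_k$. The stopped transcript has at most $(1-8\zeta)gp_k$ visits in group $k$.

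Let $P_{\mathbf s}$ be its law when group $k$ has signs $\mathbf s$, and $P_0$ its law when these signs are set to zero. For each transcript, the likelihood ratio $F(\mathbf s)=dP_{\mathbf s}/dP_0$ is a product of factors, each depending on one $s_j$. It therefore has the form allowed in (A8).

Only visits contribute to $\log F(\mathbf s)$. By (A7), under $P_{\mathbf s}$ the conditional means of its increments sum to at most $(1-7\zeta)\kappa_k/2$. The remaining martingale has variance $O(\kappa_k)$. Chebyshev's inequality gives

$$P_{\mathbf s}\{F(\mathbf s)>\Gamma_k\}=O(1/\kappa_k).$$

By (A8), the total variation distance between the conditional laws of the stopped transcript under $\mathrm Q$ and $\mathrm P$ is

$$\int\Big\{\mathrm E_{\mathbf s}F(\mathbf s)-\frac1{N_k}\sum_iF(c_k(\mathbf u^{(k+1)},i))\Big\}_+dP_0\le\mathrm E_{\mathbf s}P_{\mathbf s}\{F(\mathbf s)>\Gamma_k\}+\frac4\ell=o(1).$$

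By (A9), early stopping has probability $o(1)$ under $\mathrm P$, and hence also under $\mathrm Q$. The joint laws of the centres and the first $T_k$ rounds under $\mathrm P$ and $\mathrm Q$ are thus within $o(1)$ in total variation.

Now let $j$ be in group $k+1$. Under $\mathrm Q$, the centre $u_j$ is independent of all other curves. Replace curve $j$ by $M_{0,0}$. By (A7), this changes the law by a divergence of order $n(\ell\omega)^2=\ell^{-2}$, and hence by $O(1/\ell)$ in total variation. After the replacement, $u_j$ is independent of the transcript, so $|\xi-u_j|\le2\omega$ has probability at most $1/\ell$. This proves (A10).

*(A10) for $k<L$ implies (A9) for $k+1$.* Apply (A10) to each design point $x_{ji}$ with $j$ in group $k+1$ and $i\le T_k$. This gives $\mathrm EV_{k+1}(T_k)=o(gp_{k+1})$. Also,

$$V_{k+1}(T_{k+1})\le V_{k+1}(T_k)+(1-10\zeta)gp_{k+1}.$$

Markov's inequality completes the induction.

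**Step 5: the risks.** Apply (A10) with $k=L$ and $\xi=\hat\theta_j$. Every procedure has prior risk at least

$$\{4-o(1)\}\,\omega^2p_{L+1}\asymp pn^{-K-1}\ell^{-9-11K}.$$

Let $\Theta$ consist of the points in the support of the prior at which the Gaussian decoding error is at most $\exp(-n^{c_1}/2)$. By Markov's inequality, the other points have prior mass at most $\exp(-n^{c_1}/2)$.

All estimates may be projected onto $\mathcal C$, where losses are at most $4n^2p$. Removing these points therefore does not change the order of the lower bound. The decoder shows that $r_g(\Theta)\le4n^2p\exp(-n^{c_1}/2)$. This proves (ii). ∎

### Appendix 5. Proof of Theorem 3.1

Use the curves from Step 1 of Appendix 4, with

$$\omega=n^{-1/2}(n/p)^{1/5},\qquad N=\lceil(p/n)^{1/5}\rceil,\qquad\mathcal U=\{5\omega,10\omega,\dots,5N\omega\}\subset[0,10n^{-1/2}].$$

Since the design is separate, the joint law of the seed and the data of experiment $j$ depends only on $M_j$. Let $L_u$ be the likelihood ratio of these data under $M_{u,0}$ relative to $M_{0,0}$, and let $\mathrm E_u$ denote expectation under $M_{u,0}$.

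For large $n$, each trial has Fisher information at most 2 for $u$. Hence $\mathrm E_0|\partial L_u/\partial u|\le\sqrt{2n}$. Integrating in $u$ gives

$$\mathrm E_0\max_{u\in\mathcal U}L_u\le1+10\sqrt2<16.$$

Let $V_j(u)$ count the trials of experiment $j$ in $[u-2\omega,u+2\omega]$. The windows are disjoint, so $\sum_uV_j(u)\le n$. It follows that

$$\sum_{u\in\mathcal U}\mathrm E_uV_j(u)=\mathrm E_0\sum_{u\in\mathcal U}L_uV_j(u)\le16n.$$

Thus some $u\in\mathcal U$ has $\sum_j\mathrm E_uV_j(u)\le16np/N$.

Put $b=\omega^2/8$. Compare the model in which every curve is $M_{u,0}$ with the model in which every curve is $M_{u,b}$. Both quantile vectors lie in $\Theta$, and their squared distance is $pb^2$. By (A7), the divergence between the two laws of all the data is at most $16npb^2/N\le1/4$. Le Cam's two-point bound gives a maximal risk of at least a constant times

$$pb^2=\frac1{64n}\Big(\frac pn\Big)^{1/5}.$$

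Finally, averaging the coordinates in (4) shows that $r_n(\Theta)\le1/n$. The upper bound follows from Theorem 2.3(i). ∎
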